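# A short proof of convergence for Miranda-based upper bounds in equality constrained global minimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Füllner, Kirst and Stein compute upper bounds in equality constrained global minimization by enlarging a box, changing coordinates and testing the sign conditions of Miranda's theorem. Their main theorem says that these conditions eventually hold along shrinking boxes of bounded edge ratio containing a globally minimal point with linearly independent constraint gradients. We prove this by a single mean value estimate. The data need only be continuously differentiable, and the coordinate changes and their inverses need only be bounded, as they are in the original method. For an interior minimal point and sufficiently accurate bounding procedures, valid and convergent upper bounds follow. Under the same assumptions, the proof also covers enlargement by any fixed factor greater than one.

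**Keywords** Global optimization · Upper bounding procedure · Feasibility verification · Miranda's theorem

**Mathematics Subject Classification** 90C26

## 1 Introduction

This article is concerned with upper bounds for the globally minimal value $v^*$ of the problem

$$P(B):\quad \min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad h_j(x)=0,\ j\in J,\quad x\in B.$$

Here $J=\{1,\dots,m\}$ with $m\le n$, the set $B\subseteq\mathbb R^n$ is a compact box, and $f$ and $h=(h_1,\dots,h_m)$ are of class $C^1$ on an open neighborhood of $B$. Convexity plays no role. The constraints are subject to the usual regularity condition.

**Assumption 1.1** The vectors $\nabla h_1(x^*),\dots,\nabla h_m(x^*)$ are linearly independent at the globally minimal point $x^*$ under consideration.

A spatial branch-and-bound method stops when its lower and upper bounds for $v^*$ are close. Exactly feasible points, which would supply the upper bounds, are rarely available for nonlinear equations. It is enough, however, to certify that some small set contains a feasible point and to bound $f$ on that set.

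Kearfott [4] and Domes and Neumaier [1] obtain such certificates by interval methods near approximately feasible points. Upper bounds that provably converge to $v^*$ are constructed in [7] for inequality constraints and, by Füllner, Kirst and Stein [3], for $P(B)$. Later work treats both types of constraints through approximate active index sets [2], or secures termination by restricting right-hand sides [6].

The method in [3] rests on Miranda's theorem [10]. Its main result, Theorem 4.11, states that the hypotheses of that theorem eventually hold for certain extended and transformed boxes. Corollary 4.12 turns this into upper bounds. The proof begins with a feasible midpoint and unit gradients (Theorem 4.3) and passes to asymptotically centered sequences of boxes (Theorem 4.5). It then constructs such sequences (Lemma 4.6 and Corollary 4.7) and follows their properties through the transformation (Lemmas 4.8–4.10).

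We prove Theorem 4.11 and Corollary 4.12 of [3] without these intermediate steps. The reason they can be omitted is geometric. In the original coordinates, the two facets on which $h_j$ is tested lie in supporting hyperplanes of the extended box, and the normal of these hyperplanes is the gradient of $h_j$ at the midpoint. Hence a cube around $x^*$ inside the extended box bounds the linear part of $h_j$ away from zero on both facets. The mean value theorem then gives the signs.

The closest related argument known to us concerns square systems. Combining Miranda's theorem with preconditioning by the inverse Jacobian goes back to Kioustelidis [5] and Moore and Kioustelidis [11]. Xu and Yap [13, Lemma 4.3 and Theorem 4.6] show, for $C^2$ data, that this test succeeds on the double of any sufficiently small cube containing a simple zero. Mean value estimates, a constant enlargement factor and a sign margin proportional to the box width all appear in their work. Their test transforms the equations rather than the variables and requires $m=n$, so it does not cover the boxes of [3]. Enlarging a box before an existence test is also familiar as epsilon-inflation [9]. Our contribution is the short argument for the method of [3].

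In Sect. 2 we recall Miranda's theorem. Section 3 describes the method and contains the proofs. Section 4 illustrates the role of the hypotheses, and Sect. 5 collects some final remarks.

As for notation, $\|\cdot\|$ is the maximum norm or the induced matrix norm, and $\|\cdot\|_1$ is the sum norm. For a nonempty compact set $S$, let $\square S$ be the smallest box containing $S$, and let $w(S):=\max_{x,x'\in S}\|x-x'\|$ be its width. The width of a box is the length of a longest edge. Directly from the definitions,

$$w(\square S)=w(S)\qquad\text{and}\qquad w(AS)\le\|A\|\,w(S) \tag{1}$$

for every matrix $A$. The facets of a box $Y$ on which $y_j$ is minimal and maximal are denoted by $\underline Y_j$ and $\overline Y_j$, respectively. All computations are understood in exact arithmetic.

## 2 Miranda's theorem

The following classical theorem is the only result we use beyond elementary calculus and linear algebra. It is not needed to establish the sign conditions. As in [3], it serves to deduce feasibility from them.

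**Theorem 2.1** (Miranda [10], see also [8]) *Let $Y\subseteq\mathbb R^n$ be a box and let $\varphi:Y\to\mathbb R^m$, $m\le n$, be continuous. If*

$$\varphi_j\le0\ \text{ on }\underline Y_j\qquad\text{and}\qquad \varphi_j\ge0\ \text{ on }\overline Y_j\qquad\text{for all }j\in J, \tag{2}$$

*then $\varphi$ has a zero in $Y$.*

The theorem is usually stated for $m=n$. The case $m<n$ reduces to this by fixing the last $n-m$ variables.

## 3 Convergence of the upper bounds

We describe the construction of [3] in Sect. 3.1, prove the main theorem in Sect. 3.2 and derive the upper bounds in Sect. 3.3.

### 3.1 Extension and transformation of the boxes

**Definition 3.1** (from [3]) A sequence of boxes $(X^k)_{k\in\mathbb N}$ with positive edge lengths is *non-deformed* if, for some constant $\bar t$ and all $k$, every edge of $X^k$ has length at least $w(X^k)/\bar t$.

Consider boxes with $x^*\in X^k$ and $w(X^k)\to0$, and let $c^k$ be the midpoint of $X^k$. The *extended box* $\tilde X^k$ also has midpoint $c^k$, and its edge lengths are the square roots of those of $X^k$.

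By Assumption 1.1, the Jacobian $Dh(c^k)$ has rank $m$ for large $k$. For these $k$, let $T_k$ be a nonsingular matrix whose first $m$ rows form $Dh(c^k)$ and whose other rows form a basis of the null space of $Dh(c^k)$. The transformed box, the retransformed box and the transformed constraints are

$$Y^k:=\square\big(T_k\tilde X^k\big),\qquad Z^k:=\square\big(T_k^{-1}Y^k\big),\qquad h^k(y):=h\big(T_k^{-1}y\big). \tag{3}$$

In [3], the objects $T_k$, $Y^k$, $Z^k$ and $h^k$ are called $A_k^{-1}$, $\tilde Y'^k$, $\tilde X''^k$ and $\tilde h^k$.

Of the null space bases we ask only that, for some constant $\kappa$,

$$\|T_k\|\le\kappa\quad\text{and}\quad\|T_k^{-1}\|\le\kappa\qquad\text{for all large }k. \tag{4}$$

This adds nothing to the hypotheses of [3]. There the bases are chosen so that $T_k$ converges to a nonsingular matrix (see the paragraph before Lemma 4.9 and the proof of Lemma 4.10), which implies (4). For $m=n$ such convergence is automatic.

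Any choice of orthonormal bases also gives (4). In that case $T_kT_k^\top$ is block diagonal with blocks $Dh(c^k)Dh(c^k)^\top$ and $I$, so it converges to a positive definite matrix.

### 3.2 Feasibility verification in the general case

The next result contains [3, Theorem 4.11] and adds a margin to the sign conditions.

**Theorem 3.2** *Let $x^*$ be a globally minimal point of $P(B)$ satisfying Assumption 1.1. Let $(X^k)_{k\in\mathbb N}$ be a non-deformed sequence of boxes with $x^*\in X^k$ and $w(X^k)\to0$, let (4) hold, and put $s_k:=w(\tilde X^k)$. Then there is some $\gamma>0$ such that, for all sufficiently large $k$ and all $j\in J$,*

$$h_j^k\le-\gamma s_k\ \text{ on }\underline Y^k_j\qquad\text{and}\qquad h_j^k\ge\gamma s_k\ \text{ on }\overline Y^k_j .$$

*In particular, $h^k$ satisfies the conditions (2) on $Y^k$.*

*Proof* We have $s_k=\sqrt{w(X^k)}\to0$. With $\alpha:=1/(4\sqrt{\bar t})$, every edge of $\tilde X^k$ has length at least $4\alpha s_k$, while $\|x^*-c^k\|\le s_k^2/2\le\alpha s_k$ for large $k$. For large $k$ we therefore obtain

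$$x^*+[-\alpha s_k,\alpha s_k]^n\subseteq\tilde X^k, \tag{5}$$

and (1), (3) and (4) give

$$x^*,c^k\in\tilde X^k\subseteq Z^k,\qquad w(Y^k)\le\kappa s_k,\qquad w(Z^k)\le\kappa^2s_k. \tag{6}$$

Thus $Z^k$ shrinks to $x^*$ and eventually lies in the domain of $h$.

Let $y\in\overline Y^k_j$ and $x:=T_k^{-1}y\in Z^k$. The vector $g:=\nabla h_j(c^k)$ is the $j$-th row of $T_k$. Hence the definition of $Y^k$ and (5) yield

$$\langle g,x\rangle=y_j=\max_{z\in\tilde X^k}\langle g,z\rangle\ \ge\ \langle g,x^*\rangle+\alpha s_k\|g\|_1 .$$

Since $h_j(x^*)=0$ and $\|x-x^*\|\le\kappa^2s_k$, the mean value theorem provides some $\xi\in Z^k$ with

$$
\begin{aligned}
h_j^k(y)=h_j(x)&=\langle g,x-x^*\rangle+\langle\nabla h_j(\xi)-g,\,x-x^*\rangle\\
&\ge s_k\Big(\alpha\|g\|_1-\kappa^2\|\nabla h_j(\xi)-g\|_1\Big).
\end{aligned}\tag{7}
$$

Both $c^k$ and $\xi$ lie in $Z^k$. By continuity of $\nabla h_j$, the bracket in (7) tends to $\alpha\|\nabla h_j(x^*)\|_1>0$, uniformly in $y$.

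On $\underline Y^k_j$ the same estimate applies to $-h_j$ and $-g$. The assertion follows with $\gamma:=\frac\alpha2\min_{j\in J}\|\nabla h_j(x^*)\|_1$. ∎

### 3.3 Determining the upper bounds

In our notation, Algorithm 2 of [3] treats a box $X^k$ with $w(X^k)<1$ as follows. Its treatment of larger boxes does not affect the asymptotic statements.

> **Algorithm 1** (Upper bounding procedure from [3])
>
> 1. Construct $\tilde X^k$ and, if $Dh(c^k)$ has rank $m$, also $T_k$, $Y^k$ and $Z^k$. Stop if the rank is smaller or if $Z^k\not\subseteq B$.
> 2. For each $j\in J$, compute an upper bound $u_j^k$ for $h_j^k$ on $\underline Y_j^k$ and a lower bound $\ell_j^k$ for $h_j^k$ on $\overline Y_j^k$.
> 3. If $u_j^k\le0\le\ell_j^k$ for all $j\in J$, return an upper bound $u_f^k$ for $f(T_k^{-1}y)$ on $Y^k$.

The *error* of a bound is its distance from the maximum or minimum that it estimates. Let $\varepsilon_k$ be the largest error in step 2, and let $\eta_k$ be the error in step 3. We require

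$$\varepsilon_k/w(Y^k)\to0. \tag{8}$$

The proof of [3, Corollary 4.12] uses quadratically convergent bounds, that is, $\varepsilon_k\le\delta\,w(Y^k)^2$ with $\delta$ independent of $k$. These satisfy (8), so that corollary is contained in the following one.

**Corollary 3.3** *In addition to the assumptions of Theorem 3.2, let $x^*$ lie in the interior of $B$ and let (8) hold. Then, for all sufficiently large $k$, Algorithm 1 verifies the existence of a feasible point of $P(B)$ and returns a value with*

$$v^*\le u_f^k\le v^*+L\kappa^2s_k+\eta_k, \tag{9}$$

*where $L:=\max_{x\in B}\|\nabla f(x)\|_1$. In particular, $u_f^k\to v^*$ if $\eta_k\to0$.*

*Proof* By (6) and (8), we have $Z^k\subseteq B$ and $\varepsilon_k\le\gamma s_k$ for large $k$. Theorem 3.2 then gives $u_j^k\le0\le\ell_j^k$ for all $j\in J$, so a value is returned. By Theorem 2.1, $h^k$ has a zero $\hat y\in Y^k$. The point $\hat x:=T_k^{-1}\hat y\in Z^k\subseteq B$ is feasible, and (6) implies

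$$v^*\le f(\hat x)\le u_f^k\le\max_{x\in Z^k}f(x)+\eta_k\le f(x^*)+L\kappa^2s_k+\eta_k .\qquad ∎$$

The square root entered only through (5) and $s_k\to0$. A much smaller extension therefore works as well.

**Corollary 3.4** *Fix $\lambda>1$. Theorem 3.2 and Corollary 3.3 remain true, under their respective assumptions, for $\tilde X^k:=c^k+\lambda(X^k-c^k)$. In this case (9) holds with $s_k=\lambda w(X^k)$.*

*Proof* Every facet of $X^k$ moves outwards by at least $(\lambda-1)w(X^k)/(2\bar t)$. Hence (5) holds with $\alpha:=(\lambda-1)/(2\lambda\bar t)$. From (5) on, both proofs are unchanged. ∎

**Remark 3.5** Although $h^k$ varies with $k$, the mean value form [12] attains (8) without second derivatives. Let $G^k\supseteq\nabla h_j(Z^k)$ be boxes with $w(G^k)\to0$, and put $H^k:=\square(T_k^{-\top}G^k)$. Then $H^k$ encloses $\nabla h_j^k(Y^k)$, contains the unit vector $e_j=T_k^{-\top}\nabla h_j(c^k)$, and satisfies $w(H^k)\to0$ by (1) and (4).

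On a facet $F\in\{\underline Y_j^k,\overline Y_j^k\}$ with midpoint $p$, the interval $h_j^k(p)+\langle H^k,F-p\rangle$ encloses $h_j^k(F)$. As $e_j$ is orthogonal to $F-p$, this interval has length at most $n\,w(H^k)\,w(Y^k)$. Its endpoints are therefore bounds satisfying (8).

## 4 Illustration of the hypotheses

The extension, the bound on the edge ratios and condition (4) cannot simply be omitted from Theorem 3.2. One problem suffices to show this.

**Example 4.1** Let $n=3$, $m=1$, $B=[-2,2]^3$ and

$$f(x)=-x_1,\qquad h(x)=x_1+x_1^2+x_2^2+x_3^2 .$$

The feasible set is a sphere in the interior of $B$. The only globally minimal point is $x^*=0$, with $v^*=0$ and $\nabla h(x^*)=e_1$. Put $r:=2^{-k-1}$ for $k\ge1$. In each of the following cases the boxes $X^k$ are nested and shrink to $x^*$. Nevertheless, (2) fails for every $k$ at a point $y\in\underline Y_1^k$.

**Case 1** (*No extension*) Take $\tilde X^k=X^k=[0,2r]\times[-r,r]^2$, and let $T_k$ be diagonal with entries $1+2r,1,1$. At $y=(0,r,0)$ we have $h^k(y)=r^2>0$.

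**Case 2** (*Deformed boxes*) Take $X^k=[-2r^4,2r^4]\times[-2r^2,2r^2]^2$ and $T_k=I$. Then $Y^k=[-r^2,r^2]\times[-r,r]^2$, and at $y=(-r^2,r,0)$ we have $h^k(y)=r^4>0$.

**Case 3** (*Degenerating null space bases*) Take $X^k=[-2r^2,2r^2]^3$, so that $\tilde X^k=[-r,r]^3$, and let $T_k$ have the rows $e_1$, $e_2$ and $e_2+re_3$. At $y=(-r,0,r)$ we have $h^k(y)=h(-r,0,1)=1-r+r^2>0$.

If the boxes of Case 3 are combined with $T_k=I$ and exact bounds, Corollaries 3.3 and 3.4 apply. For large $k$, the square root extension returns $u_f^k=\frac12\sqrt{w(X^k)}$, and the extension by the factor $\lambda$ returns $u_f^k=\frac\lambda2w(X^k)$. Thus the order $s_k$ in (9) is attained for both rules.

## 5 Final remarks

The proof of Theorem 3.2 rests on two facts about the boxes. The extended box contains a cube around $x^*$ of width proportional to $s_k$, and the retransformed box has width at most proportional to $s_k$. Since (7) concerns the fixed function $h_j$, no limit of the transformed functions has to be considered. Nestedness, asymptotic centering and convergence of the matrices $T_k$ are not used.

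Optimality of $x^*$ enters only through $f(x^*)=v^*$ in Corollary 3.3. Theorem 3.2 therefore holds, with the same proof, at every feasible point with linearly independent constraint gradients.

Finally, Corollary 3.4 improves the asymptotic accuracy of the upper bounds, but the constant $\alpha$ becomes small as $\lambda$ approaches one. We have not studied which factor performs best inside a branch-and-bound solver, nor the effect of rounding errors.
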